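\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{An elementary derivation of tail probabilities\\
for multivariate change point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barnett (2023) approximates the null tail probability of the likelihood ratio
test for a recent change in a multivariate normal mean. Rigorous results of this
type usually rest on nonlinear renewal theory or on estimates for joint
exceedances at distant times. We give a short proof that needs neither. After
conditioning on the last exceedance and expanding one square, the limit follows
from the strong law of large numbers and dominated convergence. Under the
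original hypotheses we obtain the exact limiting ratio of the tail probability
to the approximation. This ratio is not one. It lies strictly between
$e^{-c_0}$ and one, where $c_0^2$ is the critical value divided by the shortest
window length. We also give brief proofs of the accompanying results on
simulation-based p-values, with a corrected variance constant.
\end{abstract}

\section{Introduction}

Our goal is to derive the tail probability of the multivariate change point
likelihood ratio statistic from textbook facts alone. Barnett (2023) studies
this statistic for the smartphone monitoring of patients, where $q$ features are
recorded daily and one looks for a change that occurred between $m_0$ and $m_1$
days ago. Theorem~1 of that paper approximates the null probability that the
statistic exceeds $b^2$ by
\begin{equation}\label{approx}
A=2^{-q/2}\{\Gamma(q/2)\}^{-1}\ln(m_1/m_0)\,b^q\exp(-b^2/2)
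\end{equation}
when $m_0$ and $m_1$ grow in proportion to $b^2$. The sense of the approximation
is left unspecified, and its derivation treats the overshoot of the boundary as
negligible. In this regime the overshoot does not vanish, so a complete proof
has to account for it.

There are three main rigorous routes to such probabilities. The first changes
measure to a mixture of alternatives, as Barnett does, and obtains the law of
the overshoot from nonlinear renewal theory (Lai and Siegmund, 1977; Woodroofe,
1982; Siegmund, 1985). The second is the double sum method, which cuts the time
axis into blocks and bounds joint exceedances in pairs of blocks. Bai (2018)
applies it to chi-square processes on grids, and D\k{e}bicki, Hashorva, and
Rolski (2026) give a streamlined account of the method. The third, due to
Woodroofe (1976, 1978), conditions on the time and height of a distinguished
exceedance. James, James, and Siegmund (1992) adapt it to a change in a
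multivariate normal mean, and theirs is the closest earlier work. Related
decompositions appear in Siegmund (1988), Albin (1990), Zhang et al.\ (2010),
and Fang, Li, and Siegmund (2020). As usually carried out, this route truncates
to a neighborhood of the exceedance, proves a conditional limit theorem there,
and uses tail estimates to discard the remaining indices.

We keep the decomposition from the third route and remove the truncation and the
tail estimates. All the conditional probabilities, at every threshold, can be
written in terms of a single Brownian motion $V$. The fact that $V(s)/s\to0$
then disposes of the distant indices path by path. There is no change of
measure, no renewal theorem and no integration over a sphere, and the argument
is the same for every $q$. The form of the limit is classical; our contribution
is the simpler proof.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:tail} states the
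main theorem and relates it to \eqref{approx}. Section~\ref{sec:sim} treats the
other two results of Barnett (2023), on p-values computed from a simulated
correlation matrix, and Section~\ref{sec:disc} comments on the scope of the
method. The appendix contains the proofs.

\section{Model}\label{sec:model}

Let $Y_{ij}=\mu_i+I_{\{j>k\}}\delta_i+\epsilon_{ij}$ be feature $i=1,\ldots,q$
at time $j=1,\ldots,n$, with independent standard normal errors $\epsilon_{ij}$.
The null hypothesis $H_0$ is $\delta_1=\cdots=\delta_q=0$. Write $\bar Y_i$ for
the average of feature $i$, and for integers $1\le m_0<m_1<n$ define
\[
U_{ik}=\frac{\sum_{j=k+1}^n(Y_{ij}-\bar Y_i)}{\sqrt{k(n-k)/n}},\qquad
Z_k=\sum_{i=1}^qU_{ik}^2,\qquad
Q=\max_{m_0\le m\le m_1}Z_{n-m}.
\]
Throughout, $q$ is fixed and probabilities are computed under $H_0$.

Put $t_m=mn/(n-m)$. For $l\le m$ the numerators of $U_{i,n-l}$ and $U_{i,n-m}$
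have covariance $l(n-m)/n$, so $\cov(U_{i,n-l},U_{i,n-m})=(t_l/t_m)^{1/2}$.
These variables are centered Gaussian and the features are independent. We may
therefore take
\begin{equation}\label{bm}
Z_{n-m}=|W(t_m)|^2/t_m\qquad(m_0\le m\le m_1),
\end{equation}
where $W$ is a standard Brownian motion in $\mathbb R^q$. This is the time
change of Doob (1949), and it is exact for every $n$.

\section{Asymptotic p-values}\label{sec:tail}

For $x>0$ let $S_1,S_2,\ldots$ be the partial sums of independent
$N(x^2/2,\,x^2)$ variables, and set
\begin{equation}\label{nu}
\nu(x)=\frac{2}{x^2}\int_0^\infty
\pr\Bigl(\min_{j\ge1}S_j>y\Bigr)e^{-y}\,dy .
\end{equation}
This is one form of the overshoot function of sequential analysis (Woodroofe,
1982; Siegmund, 1985). We use nothing about it beyond the definition.

\begin{theorem}\label{main}
Let $b\to\infty$ with $m_1=o(n)$, $bm_0^{-1/2}\to c_0$ and
$bm_1^{-1/2}\to c_1$, where $0<c_1<c_0<\infty$. Then under $H_0$
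\begin{equation}\label{tail}
\pr(Q\ge b^2)=\{\kappa+o(1)\}\;
2^{-q/2}\{\Gamma(q/2)\}^{-1}\ln(m_1/m_0)\,b^q\exp(-b^2/2),
\end{equation}
where
\[
\kappa=\frac{1}{\ln(c_0/c_1)}\int_{c_1}^{c_0}\frac{\nu(x)}{x}\,dx .
\]
Moreover $e^{-x}<\nu(x)<1$ for every $x>0$, and so $e^{-c_0}<\kappa<1$.
\end{theorem}

The hypotheses cover those of Barnett's Theorem~1, in which the two limits are
equalities. The conclusion determines exactly how far its assertion
$\pr(Q\ge b^2)\approx A$ holds. The expression $A$ has the right dependence on
$b$ and on $q$. It is what \eqref{tail} becomes when the overshoot factor $\nu$
is replaced by one. It is asymptotically conservative, and its limiting relative
error $1-\kappa$ is less than $c_0$, whatever the values of $q$ and $c_1$. If,
however, ``$\approx$'' is read as saying that the ratio tends to one, then the
assertion is false for every fixed $c_0$ and $c_1$, and \eqref{tail} is its
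correction.

\section{Accuracy of simulation-based p-values}\label{sec:sim}

Now fix $n$, $m_0$ and $m_1$. Let $\bm Z^*=(Z_1^*,\ldots,Z_{m^*}^*)$ list in
time order the $m^*=m_1-m_0+1$ normal scores $\Phi^{-1}\{F_q(Z_{n-m})\}$, where
$F_q$ is the $\chi^2_q$ distribution function, and let $Q^*$ be the largest of
them. The vector $\bm Z^*$ has a density, so its correlation matrix $\bm\Sigma$
is nonsingular. For a critical value $a$ and $\bm y\sim N(\bm 0,\bm\Sigma)$, put
$f(\bm\Sigma)=\pr(\max_ky_k\le a)$ and $p=1-f(\bm\Sigma)$.

From $B$ independent copies of $\bm Z^*$, Barnett forms the sample correlation
matrix $\hat{\bm\Sigma}$ and the estimate $\hat p=1-f(\hat{\bm\Sigma})$. Its
competitor $\tilde p$ is the fraction of the copies with $Q^*\ge a$. With
$\bm w=\bm\Sigma^{-1}\bm y$, define for $i<j$
\begin{gather*}
h_{ij}(a)=E\bigl(w_iw_j\bigm|\max\nolimits_ky_k>a\bigr),\qquad
g_{ij}=(\bm\Sigma^{-1})_{ij}-h_{ij}(a),\\
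\psi_{ij}=Z_i^*Z_j^*-\tfrac12\Sigma_{ij}\bigl(Z_i^{*2}+Z_j^{*2}\bigr).
\end{gather*}

\begin{theorem}\label{variance}
For fixed $a$, as $B\to\infty$,
\[
\var(\hat p)=c_a\,\frac{p^2}{B}+o(B^{-1}),\qquad
c_a=\var\Bigl(\sum_{i<j}g_{ij}\psi_{ij}\Bigr).
\]
\end{theorem}

This is Barnett's Theorem~2, also proved by the delta method, except that the
constant is given there as
\begin{equation}\label{printed}
\sum_{i<j}g_{ij}^2(1-\Sigma_{ij}^2)^2
+2\sum_{i<j<k}g_{ij}g_{jk}(\Sigma_{ik}+\Sigma_{ij}\Sigma_{jk}).
\end{equation}
An example in the appendix shows that \eqref{printed} is not correct in general.
The comparison between the two estimates is unaffected, and it holds without
assuming that $\bm Z^*$ is jointly normal.

\begin{corollary}\label{ratio}
There is a constant $c^*$, not depending on $a$, such that whenever $p<1/2$,
\[
\frac{\var(\hat p)}{\var(\tilde p)}\le c^*\,\frac{p(\ln p)^2}{1-p}+o(1)
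\qquad(B\to\infty).
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{main} is short because it conditions on the last
exceedance of the process \eqref{bm}. What follows that time is an unconditioned
Brownian motion, whose law does not depend on the threshold. The probability of
no further exceedance is at most one and has a positive limit, so pointwise
convergence is enough and no uniform estimate is required.

The cost is that the argument gives no rate of convergence. In particular it
says nothing about short fixed windows, for which Barnett's simulations show
\eqref{approx} to be inaccurate and for which the estimate $\hat p$ was designed.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\small
\item Albin, J. M. P. (1990). On extremal theory for stationary processes.
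\emph{Annals of Probability} \textbf{18}, 92--128.
\item Bai, L. (2018). Extremes of locally-stationary chi-square processes on
discrete grids. arXiv:1807.11687.
\item Barnett, I. (2023). Non-asymptotic inference for multivariate change point
detection. arXiv:2304.04644.
\item D\k{e}bicki, K., Hashorva, E., and Rolski, T. (2026). Exact asymptotics
for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.
\item Doob, J. L. (1949). Heuristic approach to the Kolmogorov--Smirnov
theorems. \emph{Annals of Mathematical Statistics} \textbf{20}, 393--403.
\item Fang, X., Li, J., and Siegmund, D. (2020). Segmentation and estimation of
change-point models: false positive control and confidence regions.
\emph{Annals of Statistics} \textbf{48}, 1615--1647.
\item James, B., James, K. L., and Siegmund, D. (1992). Asymptotic
approximations for likelihood ratio tests and confidence regions for a
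change-point in the mean of a multivariate normal distribution.
\emph{Statistica Sinica} \textbf{2}, 69--90.
\item Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1.
\emph{Biometrika} \textbf{49}, 315--324.
\item Lai, T. L. and Siegmund, D. (1977). A nonlinear renewal theory with
applications to sequential analysis I. \emph{Annals of Statistics} \textbf{5},
946--954.
\item Marshall, K. T. (1968). Some inequalities in queuing.
\emph{Operations Research} \textbf{16}, 651--665.
\item Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence
Intervals}. Springer.
\item Siegmund, D. (1988). Approximate tail probabilities for the maxima of some
random fields. \emph{Annals of Probability} \textbf{16}, 487--501.
\item Woodroofe, M. (1976). A renewal theorem for curved boundaries and moments
of first passage times. \emph{Annals of Probability} \textbf{4}, 67--80.
\item Woodroofe, M. (1978). Large deviations of likelihood ratio statistics with
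applications to sequential testing. \emph{Annals of Statistics} \textbf{6},
72--84.
\item Woodroofe, M. (1982). \emph{Nonlinear Renewal Theory in Sequential
Analysis}. SIAM.
\item Zhang, N. R., Siegmund, D. O., Ji, H., and Li, J. Z. (2010). Detecting
simultaneous changepoints in multiple sequences. \emph{Biometrika} \textbf{97},
631--645.
\end{list}

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}[Proof of \eqref{tail}]
Let $G=2^{-q/2}\{\Gamma(q/2)\}^{-1}b^qe^{-b^2/2}$ and
\[
\pi_m(y)=\pr\bigl(Z_{n-l}<b^2\text{ for all }m<l\le m_1
\bigm| Z_{n-m}=b^2+2y\bigr).
\]
Split the event $\{Q\ge b^2\}$ according to the largest $m$ with
$Z_{n-m}\ge b^2$, and insert the $\chi_q^2$ density of $Z_{n-m}$. This gives
the identity
\begin{equation}\label{last}
\frac{\pr(Q\ge b^2)}{G}=\frac{2}{b^2}\sum_{m=m_0}^{m_1}\int_0^\infty
\pi_m(y)\Bigl(1+\frac{2y}{b^2}\Bigr)^{q/2-1}e^{-y}\,dy .
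\end{equation}

To find the limit of $\pi_m(y)$, fix $y>0$ and $u\in(c_0^{-2},c_1^{-2})$. Put
$m=\lfloor b^2u\rfloor$, $x=u^{-1/2}$, $t=t_m$ and
\[
s_j=t_{m+j}-t_m=\frac{jn^2}{(n-m)(n-m-j)}\qquad(1\le j\le m_1-m).
\]
The hypotheses give $m_1-m\to\infty$, $b^2/t\to x^2$, and $s_j\to j$ for each
$j$. They also give $j\le s_j\le t_{m_1}\le Ct$ for a constant $C$.

In \eqref{bm} write $W(t+s)=W(t)+V(s)$, where $V$ is a standard Brownian motion
independent of $W(t)$. The law of $V$ is invariant under orthogonal maps, so in
computing $\pi_m(y)$ we may take $W(t)=(\{t(b^2+2y)\}^{1/2},0,\ldots,0)$. After
we expand the square and divide by $2t$, the inequality
$|W(t+s)|^2<b^2(t+s)$ reads $R_b(s)>y$, where
\[
R_b(s)=\frac{b^2}{2t}\,s-\Bigl(\frac{b^2+2y}{t}\Bigr)^{1/2}V_1(s)
-\frac{|V(s)|^2}{2t}.
\]
Hence
\begin{equation}\label{event}
\pi_m(y)=\pr\{R_b(s_j)>y\text{ for all }1\le j\le m_1-m\}.
\end{equation}

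Use the same $V$ for every $b$. By continuity of its paths,
$R_b(s_j)\to S_j=x^2j/2-xV_1(j)$ for each $j$, and $(S_j)$ is the random walk in
\eqref{nu}. Also, for all large $b$ and all $0<s\le Ct$,
\[
\frac{R_b(s)}{s}\ge\frac{x^2}{4}-2x\,\frac{|V(s)|}{s}
-C\Bigl(\frac{|V(s)|}{s}\Bigr)^2 .
\]
The right side does not involve $b$. It tends to $x^2/4$ as $s\to\infty$,
because $V(s)/s\to0$ almost surely by the strong law of large numbers. Since
$s_j\ge j$, there is an almost surely finite $J$, not depending on $b$, such
that $R_b(s_j)$ and $S_j$ both exceed $y$ whenever $j>J$. Almost surely no $S_j$
equals $y$, so for the finitely many $j\le J$ the inequalities $R_b(s_j)>y$ and
$S_j>y$ are equivalent once $b$ is large. The indicator of the event in
\eqref{event} therefore converges almost surely to that of
$\{\min_{j\ge1}S_j>y\}$, and
\[
\pi_{\lfloor b^2u\rfloor}(y)\to\pr\Bigl(\min_{j\ge1}S_j>y\Bigr).
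\]

In \eqref{last}, write $b^{-2}\sum_m$ as an integral over
$m_0/b^2\le u<(m_1+1)/b^2$ with $m=\lfloor b^2u\rfloor$. This range stays
bounded, and for $b\ge1$ the integrand is at most $(1+2y)^{q/2}e^{-y}$. By
dominated convergence and \eqref{nu},
\[
\frac{\pr(Q\ge b^2)}{G}\to\int_{c_0^{-2}}^{c_1^{-2}}\nu(u^{-1/2})\,\frac{du}{u}
=2\int_{c_1}^{c_0}\frac{\nu(x)}{x}\,dx .
\]
As $\ln(m_1/m_0)\to2\ln(c_0/c_1)$, this is \eqref{tail}.
\end{proof}

The bounds on $\nu$ serve only to compare $\kappa$ with one. We obtain them from
two ideas in queueing theory: the balance identity for the mean idle time
(Kingman, 1962) and a bound by mean residual life (Marshall, 1968).

\begin{proof}[Proof that $e^{-x}<\nu(x)<1$]
Let $L=\min_{j\ge1}S_j$, with positive and negative parts $L^+$ and $L^-$. Then
$L=S_1-M$, where $M=\max_{j\ge1}(S_1-S_j)$ is independent of $S_1$ and has the
law of $L^-$. As $e^{-S_j}$ is a martingale with mean one, the maximal
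inequality gives $\pr(L^->z)\le e^{-z}$, so $E(L^-)<\infty$. Taking expectations
in $L^+-L^-=S_1-M$ now gives $E(L^+)=x^2/2$.

Let $\eta$ be an independent standard exponential variable. The integral in
\eqref{nu}, call it $\lambda$, equals both $\pr(L>\eta)$ and
$E\{\min(L^+,\eta)\}$. Thus $x^2/2=\lambda+E\{(L-\eta)^+\}$, and dividing by
$\lambda>0$ yields
\[
1/\nu(x)=1+E(S_1-M-\eta\mid S_1>M+\eta).
\]
The last term is an average of $r(z)=E(S_1-z\mid S_1>z)$ over values $z\ge0$.
The function $r$ is positive, and it is decreasing because the normal density is
log-concave. Finally $r(0)=E(S_1\mid S_1>0)\le E(S_1\mid S_1>x^2/2)
=x^2/2+x(2/\pi)^{1/2}$. Hence $1<1/\nu(x)<1+x+x^2/2<e^x$.
\end{proof}

\subsection*{Proof of Theorem \ref{variance}}

\begin{proof}
The logarithm of the $N(\bm0,\bm\Sigma)$ density has derivative
$w_iw_j-(\bm\Sigma^{-1})_{ij}$ with respect to $\Sigma_{ij}=\Sigma_{ji}$.
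Differentiating under the integral over $\{\max_ky_k>a\}$ gives
$\partial p/\partial\Sigma_{ij}=-pg_{ij}$.

Let $\bm\Delta$ be the vector of deviations of the sample means of the $Z_i^*$
and the $Z_i^*Z_j^*$, $i\le j$, from their expectations. The linear part of
$\hat\Sigma_{ij}-\Sigma_{ij}$ in $\bm\Delta$ is the sample mean $\bar\psi_{ij}$
of $\psi_{ij}$. Since $\hat p$ is a bounded function of $\bm\Delta$ that is
differentiable at $\bm0$,
\[
\hat p=p-p\sum_{i<j}g_{ij}\bar\psi_{ij}+|\bm\Delta|\,\varepsilon(\bm\Delta),
\]
where $\varepsilon$ is bounded and tends to zero at $\bm0$. The middle term has
variance $c_ap^2/B$. Each $Z_i^*$ is standard normal, so
$E|\bm\Delta|^4=O(B^{-2})$, and $E\{\varepsilon(\bm\Delta)^4\}\to0$ by bounded
convergence. By the Cauchy--Schwarz inequality the last term has second moment
$o(B^{-1})$, and the result follows.
\end{proof}

To see that \eqref{printed} can differ from $c_a$, take $a=0$, $n$ even,
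$m_0=n/2-1$ and $m_1=n/2+1$. In \eqref{bm}, adjacent times then have correlation
$\rho=\{(n-2)/(n+2)\}^{1/2}$ and the outer two have correlation $\rho^2$. By the
Hermite expansion, the correlation of two normal scores is a fixed power series
in the underlying correlation, with nonnegative coefficients summing to one. So
$0\le\Sigma_{13}\le\Sigma_{12}=\Sigma_{23}$, and all three tend to one as
$n\to\infty$. The trivariate orthant formula
$f(\bm\Sigma)=1/8+(4\pi)^{-1}\sum_{i<j}\arcsin\Sigma_{ij}$ gives
$pg_{ij}=(4\pi)^{-1}(1-\Sigma_{ij}^2)^{-1/2}$, whence $0<g_{13}\le g_{12}=g_{23}$.
Each $\psi_{ij}$ tends to zero in probability and has a bounded fourth moment,
so $c_a=o(g_{12}^2)$. But \eqref{printed} equals $\{4+o(1)\}g_{12}^2$.

\subsection*{Proof of Corollary \ref{ratio}}

\begin{proof}
The variable $X=\bm y^T\bm\Sigma^{-1}\bm y$ is $\chi^2_{m^*}$, so Jensen's
inequality gives
\[
\exp\bigl\{\tfrac14E(X\mid\max\nolimits_ky_k>a)\bigr\}
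\le E(e^{X/4})/p=2^{m^*/2}/p .
\]
Each $|w_iw_j|$ is at most a constant times $X$. For $p<1/2$ it follows that
$|g_{ij}|\le C_1|\ln p|$, and hence $c_a\le C_2(\ln p)^2$, with constants that
do not depend on $a$.

Next, $\var(\tilde p)=p_0(1-p_0)/B$ with $p_0=\pr(Q^*\ge a)$. The union bound
gives $p_0\ge1-\Phi(a)\ge p/m^*$. Since $p<1/2$ forces $a>0$, we also have
$1-p_0\ge\pr(Q^*<0)>0$. Thus $\var(\tilde p)\ge C_3\,p/B$, where $C_3>0$ does
not depend on $a$. By Theorem~\ref{variance} the ratio of the variances is at
most $(C_2/C_3)\,p(\ln p)^2+o(1)$, which implies the stated bound.
\end{proof}

\end{document}
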